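# The Bethe Permanent Gives a Divergence, Not a Kernel, Between Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The permanent of the matrix of pairwise similarities is a positive definite kernel between point sets, but it is #P-hard to compute. Huang and Jebara replaced it with its Bethe approximation, computed by belief propagation, and the conjecture named after them states that positive definiteness is preserved. We disprove this conjecture and determine exactly which sizes of Gram matrices remain positive semidefinite. With the Gaussian kernel and three or more points per set, the conjecture fails in every dimension and at every bandwidth. In contrast, we prove that the Bethe permanent satisfies the Cauchy–Schwarz inequality of Marcus and Newman, with the same constant and the same equality case as the permanent. Its debiased logarithm is therefore a valid and tractable divergence between point sets. The same holds for every fractional approximation strictly on the Bethe side of the Sinkhorn one, and for no other.

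## 1 Introduction

Comparing two unordered collections of points requires a similarity measure that ignores how the points are listed. One option is to score the best matching between them (Fröhlich et al., 2005), but this does not give a positive definite (p.d.) kernel (Vert, 2008). Summing over all matchings does give one (Cuturi, 2007). That sum is a permanent, however, and is #P-hard to compute (Valiant, 1979). Huang and Jebara (2009) approximated it by belief propagation, which computes the so-called Bethe permanent, and used the result in support vector machines. They were surprised to find that their Gram matrices were still positive definite, and asked why. Vontobel (2013, Conjecture 64 of the arXiv version) recorded their conjecture as follows: the Bethe permanent defines a p.d. kernel on $n$-point sets, for every $n$ and every base kernel.

Later work has concentrated on accuracy. The Bethe permanent is within a factor $2^{n/2}$ of the permanent (Gurvits, 2011; Anari and Rezaei, 2019). Recent results sharpen this bound for graphs of large girth (Dong and Jain, 2026) or correct the approximation (Anari, 2026; Narang and Perkins, 2026). Such bounds do not decide the conjecture. Even for two sets, where it amounts to a Cauchy–Schwarz inequality, the best general bound we know of loses a factor $2^n$.

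In this paper, we settle the conjecture for every number of sets and every number of points per set. It is false: three concentric triangles in the plane refute it, and every p.d. kernel differs from the Bethe one by an exponential factor in the worst case. Our main result is that the Cauchy–Schwarz inequality nevertheless holds with no loss, and is strict unless the two sets coincide. Belief propagation thus provides a valid divergence between point sets. Unlike the Sinkhorn divergence, it distinguishes all point sets even when the base kernel has finite rank.

We recall the necessary definitions in §2 and state our results in §3. All proofs are in the appendix.

## 2 Background

### 2.1 Permanent kernel

Let $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$ be lists of points of a set $\mathcal X$. We call them point sets, allow repetitions, and write $X\sim Y$ if they agree up to order. A kernel is p.d. if all its Gram matrices are positive semidefinite (p.s.d.). Given a base kernel $\kappa$ on $\mathcal X$, we write $K^{XY}=[\kappa(x_i,y_j)]_{i,j}$. We always assume A.1 and A.2 below, and we say so when A.3 is needed.

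- **A.1.** $\kappa$ is p.d.
- **A.2.** $\kappa(x,y)\ge0$ and $\kappa(x,x)>0$ (non-negativity).
- **A.3.** $\kappa(x,y)^2<\kappa(x,x)\kappa(y,y)$ for $x\ne y$ (separation).

The Gaussian kernel $\exp(-\|x-y\|^2/2\sigma^2)$ on $\mathbb R^d$ satisfies all three.

The permanent of a matrix $A$ is $\operatorname{per}(A)=\sum_{\pi\in S_n}\prod_iA_{i\pi(i)}$. Since $\operatorname{per}(K^{XY})$ is an inner product of symmetric tensors, it is a p.d. kernel. In particular,

$$\operatorname{per}(K^{XY})^2\le\operatorname{per}(K^{XX})\operatorname{per}(K^{YY}),\tag{1}$$

and under A.3 equality holds only if $X\sim Y$ (Marcus and Newman, 1962).

### 2.2 Bethe and fractional permanents

**Definitions.** Let $\Omega_n$ be the set of doubly stochastic $n\times n$ matrices. For a non-negative matrix $A$ and $\tau\in\mathbb R$, let

$$F_\tau(A)=\max_{P\in\Omega_n}\sum_{i,j}\Big[P_{ij}\log\frac{A_{ij}}{P_{ij}}+\tau(1-P_{ij})\log(1-P_{ij})\Big],\qquad \operatorname{per}_\tau(A)=e^{F_\tau(A)}.\tag{2}$$

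A logarithm with a zero prefactor contributes $0$, and $p\log0=-\infty$ for $p>0$. The **Bethe permanent** is $\operatorname{per}_B=\operatorname{per}_1$, and the Sinkhorn permanent is $\operatorname{per}_0$. The values $\tau\in[-1,1]$ give the fractional approximations of Chertkov and Yedidia (2013), whose parameter is $-\tau$. The conjecture concerns the **Bethe kernel**

$$k_B(X,Y)=\operatorname{per}_B(K^{XY}).$$

**Properties.** We use the following standard facts (Watanabe and Chertkov, 2010; Vontobel, 2013).

> **Proposition 1 (Properties of $\operatorname{per}_\tau$).**
>
> 1. **Invariance:** $\operatorname{per}_\tau$ is unchanged by transposition and by permutations of rows or columns. It is multiplicative over direct sums, and $\operatorname{per}_\tau(I)=1$.
> 2. **Scaling:** multiplying a row or a column by $c\ge0$ multiplies $\operatorname{per}_\tau$ by $c$.
> 3. **Monotonicity:** $\operatorname{per}_\tau$ is continuous, and non-decreasing in each entry.
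> 4. **Optimality:** for $\tau=1$, the objective in (2) is concave on $\Omega_n$. If $P\in\Omega_n$ has entries in $(0,1)$ and $P_{ij}(1-P_{ij})=a_ib_jA_{ij}$ with $a,b>0$, then $P$ is a maximizer and
> $$\operatorname{per}_B(A)=\frac{\prod_{i,j}(1-P_{ij})}{\prod_ia_ib_i}.$$
> 5. **Two points:** for $n=2$, $\operatorname{per}_B(A)=\max(A_{11}A_{22},A_{12}A_{21})$.

**Accuracy.** Gurvits (2011) and Anari and Rezaei (2019) proved, respectively, the two inequalities in

$$\operatorname{per}_B(A)\le\operatorname{per}(A)\le2^{n/2}\operatorname{per}_B(A).\tag{3}$$

Both are sharp. Together with (1), they give $k_B(X,Y)^2\le2^n\,k_B(X,X)\,k_B(Y,Y)$.

### 2.3 Graph covers

A degree-$M$ cover of $A$ replaces each entry $A_{ij}$ by $A_{ij}$ times an $M\times M$ permutation matrix. Let $Z_M(A)$ be the expected permanent of the cover when the $n^2$ permutations are independent and uniform. Vontobel (2013) showed that

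$$\operatorname{per}_B(A)=\limsup_{M\to\infty}Z_M(A)^{1/M}.\tag{4}$$

## 3 From the Bethe kernel to Bethe divergences

We first describe how the conjecture fails. We then define the Bethe divergence and establish its validity.

**Limitations of the Bethe kernel.** By item 5 of Proposition 1, the Bethe kernel on pairs of points is a best-matching score, so counterexamples like that of Vert (2008) can be expected. One might hope that the problem disappears for larger sets, or at large bandwidths, where the optimal $P$ is nearly uniform. It does not.

> **Proposition 2 (Limitations of $k_B$).**
>
> 1. The $N\times N$ Gram matrices of $k_B$ on $n$-point sets are p.s.d. for all base kernels if and only if $n=1$, or $N\le2$, or $(n,N)=(2,3)$. In every other case, the Gaussian kernel on $\mathbb R^2$ provides a counterexample.
> 2. Let $\kappa$ be the Gaussian kernel, with any bandwidth, on any non-empty open subset of $\mathbb R^d$. Then $k_B$ is p.d. if and only if $n=1$ or $(n,d)=(2,1)$.
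> 3. Let $\kappa$ be the Gaussian kernel on $\mathbb R^2$. There is an absolute constant $c>1$ such that, if a p.d. kernel $k$ satisfies $k_B\le k\le Ck_B$, then $C\ge c^{\lfloor n/3\rfloor}$.

We prove this in Appendix A.6. By (3), the permanent achieves $C=2^{n/2}$, so the best factor in item 3 is $2^{\Theta(n)}$. Moreover, no other approximation with the same symmetries can be positive definite.

> **Proposition 3 (Only the permanent is p.d.).** Let $f$ be a real function of non-negative $n\times n$ matrices. Suppose that it is invariant under permutations of rows and of columns, and has the scaling property of Proposition 1. If all $4\times4$ Gram matrices of $(X,Y)\mapsto f(K^{XY})$ are p.s.d. for all base kernels, then $f=f(I)\operatorname{per}$.

The short proof, in Appendix A.7, requires no regularity of $f$.

**Bethe divergences.** Using $k_B$ as a loss requires less than positive definiteness. We subtract the self-similarity terms, as is done for Sinkhorn divergences (Feydy et al., 2019) and soft dynamic time warping (Blondel et al., 2021), and set

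$$D_\tau(X,Y)=\tfrac12F_\tau(K^{XX})+\tfrac12F_\tau(K^{YY})-F_\tau(K^{XY})\in(-\infty,+\infty].$$

We call $D_1$ the **Bethe divergence**.

**Validity.** We say that $D$ is a valid divergence if it is non-negative and vanishes exactly when $X\sim Y$. Our main result is the following.

> **Proposition 4 (Valid divergence).**
>
> 1. For all $\tau\ge0$ and all $X,Y$, we have $D_\tau(X,Y)\ge0$. In particular,
> $$\operatorname{per}_B(K^{XY})^2\le\operatorname{per}_B(K^{XX})\operatorname{per}_B(K^{YY}).$$
> 2. If $\tau>0$ and A.3 holds, then $D_\tau(X,Y)=0$ if and only if $X\sim Y$.
> 3. For every $n\ge2$, there are a kernel satisfying A.1–A.3 and sets $X\not\sim Y$ such that $D_\tau(X,Y)=\tau\log2$ for all $\tau\le1$.
>
> Hence, for $n\ge2$, $D_\tau$ is a valid divergence for all kernels satisfying A.1–A.3 if and only if $\tau>0$.

The proof is in Appendices A.2 and A.3. For non-negativity, we use the argument of Blondel et al. (2021), which derives it from the $2\times2$ Gram determinant of a p.d. partition function. Proposition 2 prevents us from applying that argument to $k_B$ itself. We apply it instead to sums over contingency tables whose growth rate is (2). Cuturi (2007, 2012) showed that sums over tables are p.d. for Fisher–Yates weights and for uniform weights. We need a family of weights that also produces the second term of (2). The equality case follows by perturbing the weights within this family.

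**Asymptotic behavior.** The same construction shows that the conjecture becomes true if the root and the limit in (4) are removed.

> **Proposition 5 (Graph covers are p.d.).** For every $M\ge1$, the kernel $(X,Y)\mapsto Z_M(K^{XY})$ is p.d.

See Appendix A.4 for the proof. This accounts for the contrast between Propositions 2 and 4: entrywise roots of a non-negative p.s.d. matrix are p.s.d. in size two, but not in general.

**Stability.** For the Gaussian kernel, validity can be made quantitative, with constants independent of $n$, $d$ and $\tau$. Let $\hat\mu_X(\omega)=\frac1n\sum_ie^{\mathrm i\omega\cdot x_i}$.

> **Proposition 6 (Lower bound).** For the Gaussian kernel of bandwidth $\sigma$ and all $\tau\ge0$,
> $$\frac1nD_\tau(X,Y)\ge\frac18\sup_{\omega\in\mathbb R^d}e^{-\sigma^2\|\omega\|^2}\,\big|\hat\mu_X(\omega)-\hat\mu_Y(\omega)\big|^2.$$

Appendix A.5 contains the proof. Suppose that $D_\tau(X,Y)/n\to0$ along a sequence in which $n$ may grow, and that the empirical measures of $Y$ converge weakly to a probability measure. By Lévy's continuity theorem, those of $X$ then have the same limit.

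**Computation.** Evaluating $D_1$ requires three concave maximizations. Belief propagation for these problems costs $O(n^2)$ operations per iteration (Huang and Jebara, 2009), and its convergence is studied by Vontobel (2013).

**Comparison with Sinkhorn divergences.** When $\kappa=e^{-c/\varepsilon}$ for a cost $c$, the quantity $\frac\varepsilon nD_0$ is the Sinkhorn divergence between the two empirical measures. Feydy et al. (2019) proved its validity by convex duality, for universal kernels. There are two differences when $\tau>0$. First, the summands in (2) are no longer concave, and for $\tau>1$ neither is their sum. Our proof uses no concavity. Second, the pairwise condition A.3, which is clearly necessary, replaces universality. Item 3 of Proposition 4 shows that this condition is not sufficient for $D_0$.

## 4 Conclusion

The Huang–Jebara conjecture is false, and the permanent is the only function with its symmetries that gives a p.d. kernel for every base kernel. The Bethe permanent does retain the Marcus–Newman inequality and its equality case, which makes the Bethe divergence a valid loss between point sets. Our negative results concern the worst case. It remains open how likely a Gram matrix of $k_B$ is to be p.s.d. for randomly sampled sets.

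# Appendix

## A Proofs

We write $J$ for an all-ones matrix and $P^{\circ s}$ for an entrywise power. We repeatedly use that sums, products and limits of p.d. kernels are p.d. (Schur's product theorem).

### A.1 Proof of Proposition 1 (properties)

Items 1 and 2 and monotonicity are immediate from (2). The exponential of the objective is continuous in $A$ for fixed $P$, and jointly upper semicontinuous in $(A,P)$. Its maximum over the compact set $\Omega_n$ is therefore continuous.

Concavity for $\tau=1$ is a theorem of Vontobel (2013). At a point $P$ as in item 4, the gradient has entries $-\log a_i-\log b_j-2$, so it is orthogonal to $\Omega_n-P$. Thus $P$ is optimal, and substitution gives the value.

For $n=2$, with $p=P_{11}$ and $h$ the binary entropy, the objective is

$$p\log(A_{11}A_{22})+(1-p)\log(A_{12}A_{21})+2(1-\tau)h(p).\tag{5}$$

Item 5 follows. ∎

### A.2 Positive definite sums over contingency tables

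Let $\mathcal T_M$ be the set of $n\times n$ matrices of non-negative integers whose rows and columns all sum to $M$.

> **Lemma 1.** Let $\kappa,a_2,\dots,a_M$ be real p.d. kernels on $\mathcal X$. Then, with $0^0=1$, the following kernel is p.d. on $\mathcal X^n$:
> $$Z(X,Y)=\sum_{T\in\mathcal T_M}\prod_{i,j}\frac{\kappa(x_i,y_j)^{T_{ij}}}{T_{ij}!}\exp\Big(\sum_{s=2}^M\binom{T_{ij}}s a_s(x_i,y_j)\Big).$$

*Proof.* We expand the weights into connected clusters, as in the Mayer expansion. The kernels $b_s=e^{a_s}-1$ are p.d. For $0\le k\le M$,

$$w_k:=\exp\Big(\sum_s\binom ks a_s\Big)=\prod_{S\subseteq[k],\,|S|\ge2}(1+b_{|S|})=\sum_{\mathcal E}\prod_{S\in\mathcal E}b_{|S|},$$

where $\mathcal E$ ranges over all hypergraphs on $[k]$ whose edges have size at least two. Let $c_k$ be the same sum restricted to connected hypergraphs, with $c_1=1$. Each $c_k$ is a p.d. kernel.

Splitting a hypergraph into its components writes $w_k$ as the sum, over partitions of $[k]$, of the product of $c_{|B|}$ over the blocks $B$. By the exponential formula (Stanley, 1999, §5.1),

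$$\sum_{k=0}^M w_k\frac{z^k}{k!}=\exp\Big(\sum_{m=1}^Mc_m\frac{z^m}{m!}\Big)\pmod{z^{M+1}}.\tag{6}$$

Let $\phi_m$ be a feature map of the p.d. kernel $c_m\kappa^m/m!$. For $\xi$ in the torus $\mathbb T^n\subset\mathbb C^n$, define the complex feature vector

$$\Psi(X,\xi)=\bigoplus_{m=1}^M\sum_{i=1}^n\xi_i^m\phi_m(x_i).$$

Then

$$\exp\langle\Psi(X,\xi),\Psi(Y,\zeta)\rangle=\prod_{i,j}\exp\Big(\sum_{m=1}^M\frac{c_m(x_i,y_j)}{m!}\big(\xi_i\bar\zeta_j\kappa(x_i,y_j)\big)^m\Big)$$

is a Hermitian p.d. kernel in the pairs $(X,\xi)$ and $(Y,\zeta)$.

Expand the factor $(i,j)$ in powers of $\xi_i\bar\zeta_j$. The terms contributing to the monomial $\prod_i\xi_i^M\prod_j\bar\zeta_j^M$ are indexed by $\mathcal T_M$. They involve only powers at most $M$, so by (6) the coefficient of this monomial is $Z(X,Y)$. With $\chi(\xi)=\prod_i\xi_i^M$ and the uniform measure on $\mathbb T^n$,

$$Z(X,Y)=\iint\overline{\chi(\xi)}\,\chi(\zeta)\exp\langle\Psi(X,\xi),\Psi(Y,\zeta)\rangle\,d\xi\,d\zeta.$$

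Any quadratic form in $Z$ is therefore a limit of Riemann sums, each of which is a non-negative Hermitian form. ∎

We now let $M\to\infty$. For a symmetric $2n\times2n$ matrix $L$, we write $L^{XX}$, $L^{XY}$ and $L^{YY}$ for its upper-left, upper-right and lower-right blocks.

> **Lemma 2.** Let $K,L_2,L_3,\dots$ be p.s.d. $2n\times2n$ matrices. Suppose that $K$ has non-negative entries and positive diagonal, and that $\sum_s\max_{u,v}|(L_s)_{uv}|<\infty$. For $\beta\in\{XX,XY,YY\}$, let
> $$\Phi_\beta=\max_{P\in\Omega_n}\sum_{i,j}\Big[P_{ij}\log\frac{K^\beta_{ij}}{P_{ij}}+\sum_{s\ge2}(L_s^\beta)_{ij}P_{ij}^s\Big].$$
> Then $2\Phi_{XY}\le\Phi_{XX}+\Phi_{YY}$.

*Proof.* Apply Lemma 1 on the ground set $[2n]$, with $X=(1,\dots,n)$, $Y=(n+1,\dots,2n)$, $\kappa=K$ and $a_s=ML_s/\binom Ms$. Write $Z_\beta$ for the three resulting values. The $2\times2$ Gram determinant gives $Z_{XY}^2\le Z_{XX}Z_{YY}$. It thus suffices to show that

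$$\frac1M\log Z_\beta+n\log\frac Me\longrightarrow\Phi_\beta.\tag{7}$$

For $k,s\le M$, the ratio $\binom ks/\binom Ms$ lies in $[0,1]$. For fixed $s$, it differs from $(k/M)^s$ by $o(1)$, uniformly in $k$. The summability assumption then gives, entrywise and uniformly in $k$,

$$\sum_{s=2}^M\binom ks a_s=M\sum_{s\ge2}L_s\,(k/M)^s+o(M).$$

With $P=T/M$, Stirling's formula gives

$$\prod_{i,j}\frac1{T_{ij}!}=\Big(\frac eM\Big)^{nM}\exp\Big(-M\sum_{i,j}P_{ij}\log P_{ij}+O(\log M)\Big).$$

The term of $Z_\beta$ indexed by $T$ is thus $(e/M)^{nM}\exp(M\varphi_\beta(T/M)+o(M))$, where $\varphi_\beta$ is the objective defining $\Phi_\beta$. There are at most $(M+1)^{n^2}$ terms, which proves the upper bound in (7).

For the lower bound, assume $\Phi_\beta>-\infty$. Write a maximizer as a convex combination of permutation matrices with positive weights, and round these weights to multiples of $1/M$ that sum to one. The resulting matrices $T/M$ converge to the maximizer and are supported within its support, where $\varphi_\beta$ is continuous. ∎

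### A.3 Proof of Proposition 4 (valid divergence)

**Non-negativity.** Let $K$ be the Gram matrix of $(x_1,\dots,x_n,y_1,\dots,y_n)$. For $p\in[0,1]$,

$$(1-p)\log(1-p)=-p+\sum_{s\ge2}\frac{p^s}{s(s-1)}.$$

Take $L_s=\frac{\tau}{s(s-1)}J$, which is p.s.d. when $\tau\ge0$. Then $\Phi_\beta=F_\tau(K^\beta)+\tau n$, and Lemma 2 gives $D_\tau(X,Y)\ge0$.

**Equality: first-order conditions.** If $X\sim Y$, then $D_\tau(X,Y)=0$ by invariance. Conversely, let $\tau>0$ and $D_\tau(X,Y)=0$. By scaling, we may assume $\kappa(x,x)=1$ for all $x$. Write $j'=n+j$, and let $e_1,\dots,e_{2n}$ be the standard basis of $\mathbb R^{2n}$.

Fix a maximizer $P$ of (2) for $K^{XY}$. Its value is finite, so $\kappa(x_i,y_j)>0$ whenever $P_{ij}>0$. Let $\mathcal O$ be the compact set of pairs $(Q,R)$ of maximizers for $K^{XX}$ and $K^{YY}$. With $\operatorname{sym}(A)=(A+A^\top)/2$, define on $\mathcal O$

$$\Lambda_s=\begin{pmatrix}\operatorname{sym}(Q^{\circ s})&-P^{\circ s}\\-(P^{\circ s})^\top&\operatorname{sym}(R^{\circ s})\end{pmatrix}\quad(s\ge2),\qquad \lambda_{ij}=Q_{ii}+R_{jj}-\frac{2P_{ij}}{\kappa(x_i,y_j)}\quad(P_{ij}>0).$$

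A *direction* consists of:

- numbers $\alpha_{ij}\ge0$, indexed by the pairs with $P_{ij}>0$;
- matrices $H_s=G_s-\theta_sJ$ for $s\ge2$, with $G_s$ p.s.d. and $\theta_s\ge0$, only finitely many of which are non-zero.

Directions form a convex cone. Given a direction, let

$$K(t)=K+t\sum\alpha_{ij}(e_i+e_{j'})(e_i+e_{j'})^\top,\qquad L_s(t)=\frac\tau{s(s-1)}J+tH_s.$$

Since $\tau>0$, these matrices satisfy the assumptions of Lemma 2 for small $t\ge0$. Hence $\Phi_{XX}(t)+\Phi_{YY}(t)-2\Phi_{XY}(t)\ge0$, with equality at $t=0$.

The support of $K(t)$ does not depend on $t$. Each objective is therefore maximized over a fixed compact set, on which it is continuous and has a uniform first-order expansion in $t$. By Danskin's theorem, the right derivative at $0$ of each $\Phi_\beta$ is the largest derivative of its objective among the maximizers at $t=0$. For $\Phi_{XY}$, this is at least the derivative at $P$. We obtain, for every direction,

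$$\max_{(Q,R)\in\mathcal O}\Big[\sum_s\langle H_s,\Lambda_s\rangle+\sum\alpha_{ij}\lambda_{ij}\Big]\ge0.\tag{8}$$

We now use the minimax theorem of Fan (1953). If $\mathcal C$ is compact and convex, $\mathcal D$ is convex, and $f$ is affine in each variable and continuous in the first, then $\max_{\mathcal C}\inf_{\mathcal D}f=\inf_{\mathcal D}\max_{\mathcal C}f$. Take for $\mathcal C$ the probability measures on $\mathcal O$, with the weak topology, and for $\mathcal D$ the directions. We obtain one random pair $(Q,R)$ for which the bracket in (8) has non-negative expectation in every direction.

Let $\bar\Lambda_s=\mathbb E\Lambda_s$. Varying $G_s$ shows that $\bar\Lambda_s$ is p.s.d., and varying $\theta_s$ shows that $\mathbf 1^\top\bar\Lambda_s\mathbf 1\le0$. Varying $\alpha$ as well, we conclude that

$$\bar\Lambda_s\succeq0,\qquad\bar\Lambda_s\mathbf 1=0\quad(s\ge2),\qquad\mathbb E\lambda_{ij}\ge0\quad(P_{ij}>0).\tag{9}$$

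**Equality: matching the points.** Suppose that $U,V\subseteq[n]$ are non-empty sets of equal size, and that

$$\sum_{i\in U}e_i+\sum_{j\in V}e_{j'}\in\ker\bar\Lambda_s\quad\text{for all }s\ge2.\tag{10}$$

By (9), this holds for $U=V=[n]$. Let $p=P_{ij}$ be the largest entry of $P$ in $U\times V$. Row $i$ of (10) gives

$$\mathbb EQ_{ii}^s\le\sum_{l\in V}P_{il}^s\le np^s\quad\text{for all }s\ge2.$$

Letting $s\to\infty$ shows that $Q_{ii}\le p$ almost surely. Row $j'$ likewise gives $R_{jj}\le p$ almost surely.

If $p=0$, the entry $(i,i)$ of the p.s.d. matrix $\bar\Lambda_2$ vanishes, and so does its entire row $i$. This is impossible, because row $i$ of $P$ sums to one. Thus $p>0$, and (9) gives

$$\frac{2p}{\kappa(x_i,y_j)}\le\mathbb E(Q_{ii}+R_{jj})\le2p.$$

Hence $\kappa(x_i,y_j)\ge1$, and $x_i=y_j$ by A.3. Moreover,

$$(e_i+e_{j'})^\top\bar\Lambda_s(e_i+e_{j'})=\mathbb EQ_{ii}^s+\mathbb ER_{jj}^s-2p^s\le0,$$

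so $e_i+e_{j'}\in\ker\bar\Lambda_s$ for all $s\ge2$. Therefore (10) also holds for $U\setminus\{i\}$ and $V\setminus\{j\}$. After $n$ steps, we obtain $X\sim Y$.

**Sharpness.** For $n=2$, take $\kappa(x,y)=1+xy$ on $[-1,1]$, with $X=(1,-1)$ and $Y=(0,0)$. Then $K^{XX}=2I$ and $K^{XY}=K^{YY}=J$. We have $F_\tau(2I)=2\log2$, and (5) gives $F_\tau(J)=2(1-\tau)\log2$ for $\tau\le1$. Hence $D_\tau(X,Y)=\tau\log2$. For $n>2$, append to both sets the same $n-2$ new points, with features that are orthonormal and orthogonal to the previous ones. ∎

### A.4 Proof of Proposition 5 (graph covers)

We first recall the expansion of $Z_M$ over tables (see also Huang et al., 2024). A perfect matching of a cover that uses $T_{ij}$ edges of block $(i,j)$ splits the $M$ copies of each row, and of each column, into groups of sizes $T_{ij}$. There are $(M!)^{2n}/\prod_{i,j}(T_{ij}!)^2$ choices of groups. The permutation in block $(i,j)$ maps the chosen row group onto the chosen column group with probability $1/\binom M{T_{ij}}$. Therefore

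$$Z_M(A)=(M!)^{2n}\sum_{T\in\mathcal T_M}\prod_{i,j}\frac{A_{ij}^{T_{ij}}}{T_{ij}!}\,\frac{(M-T_{ij})!}{M!}.$$

Let $u(l)=-\log(1-l/M)$. All derivatives of $u$ are positive on $[0,M)$, so the forward differences $a_s=\Delta^{s-1}u(0)$ are positive for $2\le s\le M$. Newton's formula, together with $u(0)=0$ and $\sum_{l<k}\binom l{s-1}=\binom ks$, gives

$$\frac{(M-k)!}{M!}=M^{-k}\exp\Big(\sum_{l<k}u(l)\Big)=M^{-k}\exp\Big(\sum_{s=2}^M\binom ks a_s\Big).$$

Since $\sum_{i,j}T_{ij}=nM$, the kernel $Z_M(K^{XY})$ is a positive multiple of the kernel of Lemma 1, with constant kernels $a_s$. ∎

### A.5 Proof of Proposition 6 (lower bound)

By rescaling, let $\sigma=1$. Fix $\omega$, and set $\rho=\|\omega\|^2$ and $\delta=|\hat\mu_X(\omega)-\hat\mu_Y(\omega)|\le2$. Write $\alpha_x=\omega\cdot x+\theta$, with the phase $\theta$ chosen so that

$$\sum_i\cos\alpha_{x_i}-\sum_j\cos\alpha_{y_j}=n\delta.$$

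Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, and define the random variables

$$\phi_x=e^{-\mathrm i\xi\cdot x},\qquad\psi_y=e^{-\rho/2}\cosh(\omega\cdot\xi+\mathrm i\alpha_y)\,\phi_y.$$

We use the real inner product $\langle f,g\rangle=\operatorname{Re}\mathbb Ef\bar g$. The identity $\mathbb Ee^{\xi\cdot z}=e^{z\cdot z/2}$ for $z\in\mathbb C^d$ gives

$$\langle\phi_x,\phi_y\rangle=\kappa(x,y),\qquad\langle\phi_x,\psi_y\rangle=\kappa(x,y)\cos\alpha_x,$$

$$\langle\psi_x,\psi_y\rangle=\tfrac12\kappa(x,y)\big[e^{-\rho}\cos(\alpha_x+\alpha_y)+e^\rho\cos(\alpha_x-\alpha_y)\big].$$

The last expression equals $\kappa(x,y)[\cos\alpha_x\cos\alpha_y+r(x,y)]$, where $|r|\le\sinh\rho$.

Let $t=\delta e^{-\rho}/4\le\frac12$ and $f(x)=1+t\cos\alpha_x\ge\frac12$. Consider the Gram matrix of the $2n$ vectors $\phi_{x_i}$ and $\phi_{y_j}+t\psi_{y_j}$. Its three blocks have entries

$$\kappa(x_i,x_j),\qquad f(x_i)\kappa(x_i,y_j),\qquad\kappa(y_i,y_j)\big[f(y_i)f(y_j)+t^2r(y_i,y_j)\big].$$

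The last bracket lies between $(1-\epsilon)f(y_i)f(y_j)$ and $(1+\epsilon)f(y_i)f(y_j)$, where $\epsilon=4t^2\sinh\rho<1$. All entries are therefore positive, and item 1 of Proposition 4 applies to this Gram matrix. Scaling and monotonicity yield

$$D_\tau(X,Y)\ge\sum_i\log f(x_i)-\sum_j\log f(y_j)-2nt^2\sinh\rho.$$

Using $z-z^2\le\log(1+z)\le z$ for $|z|\le\frac12$, we obtain

$$\frac1nD_\tau(X,Y)\ge t\delta-t^2(1+2\sinh\rho)\ge t\delta-2t^2e^\rho=\frac18\delta^2e^{-\rho}.$$

∎

### A.6 Proof of Proposition 2 (limitations)

By rescaling the points, we take $\sigma=1$ whenever the kernel is Gaussian.

**Positive cases.** For $n=1$, we have $k_B=\kappa$. The case $N\le2$ follows from Proposition 4.

For $n=2$, normalize $\kappa$ so that its features $\phi(x)$ have unit norm. By item 5 of Proposition 1, $\arccos k_B(X,Y)\in[0,\pi/2]$ is the spherical distance between the orbits of $\phi(x_1)\otimes\phi(x_2)$ and $\phi(y_1)\otimes\phi(y_2)$ under the isometry that swaps the two factors. It therefore satisfies the triangle inequality. For three sets with pairwise angles $a,b,c$ and $s=(a+b+c)/2$, the Gram determinant is

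$$4\sin s\,\sin(s-a)\sin(s-b)\sin(s-c)\ge0.$$

The smaller principal minors are also non-negative, which settles $(n,N)=(2,3)$.

For the Gaussian kernel with $(n,d)=(2,1)$, the best matching is the monotone one. So $k_B$ is the Gaussian kernel between the sorted pairs, which is p.d.

**Four sets of two points.** Let $v_\theta=(\cos\theta,\sin\theta)$, $X_\theta=(rv_\theta,-rv_\theta)$ and $z=2r^2$. Then $k_B(X_\theta,X_{\theta'})=e^{-z}e^{z|\cos(\theta-\theta')|}$. For the angles $0,\frac\pi4,\frac\pi2,\frac{3\pi}4$, the vector $(1,-1,1,-1)$ is an eigenvector of the Gram matrix, with eigenvalue

$$e^{-z}\big(e^z+1-2e^{z/\sqrt2}\big)=(1-\sqrt2)z+O(z^2).$$

This is negative for all small $r>0$. It proves the negative cases of items 1 and 2 for $n=2$.

**Three sets of three or more points.** Let $g(b)$ be the Bethe permanent of the $3\times3$ matrix with $b$ on the diagonal and $1$ elsewhere, a family also studied by Watanabe and Chertkov (2010). We claim that

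$$g(b)=\frac{64}{(4-b)^3}\quad(1\le b\le2),\qquad g(b)=b^3\quad(b\ge2).$$

For $1\le b<2$, let $P$ have off-diagonal entries $p=(2-b)/(4-b)$ and diagonal entries $1-2p$. It satisfies item 4 of Proposition 1 with $a_ib_j=p(1-p)$, which gives $g(b)=(2(1-p))^3$, as claimed. By continuity, $g(2)=8$. For $b\ge2$, the choice $P=I$ gives $g(b)\ge b^3$, while monotonicity and scaling give $g(b)\le(b/2)^3g(2)=b^3$.

At $b=2$, both branches have first derivative $12$, and their second derivatives are $24$ and $12$. Hence

$$g(b)=b^3+6(2-b)_+^2+o\big((2-b)^2\big).\tag{11}$$

Let $X_s$ be the equilateral triangle $(sv_0,sv_{2\pi/3},sv_{4\pi/3})$. By scaling,

$$k_B(X_s,X_t)=e^{-3s^2/2}\,e^{-3t^2/2}\,\frac{g(b)}b,\qquad b=e^{3st/2}.$$

Put $s=s_0e^u$ and $t=s_0e^{u'}$, where $3s_0^2/2=\log2$. Up to the first two factors, which do not affect positive definiteness, the kernel is $H(u+u')$. Here $H(u)$ is $g(b)/b$ evaluated at $b=2^{e^u}$. By (11),

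$$H(u)=q(u)+\gamma\,(-u)_+^2+o(u^2)$$

for a quadratic polynomial $q$ and a constant $\gamma>0$.

Take the three values $u=-\frac32\eta,-\frac12\eta,\frac12\eta$, with weights $1,-2,1$. The quadratic form is a fourth difference, which annihilates $q$:

$$H(-3\eta)-4H(-2\eta)+6H(-\eta)-4H(0)+H(\eta)=\gamma(9-16+6)\eta^2+o(\eta^2).$$

This is negative for small $\eta>0$. Fix such an $\eta$, and let $\Gamma$ be the Gram matrix of $k_B$ on the three triangles. It has positive entries and is not p.s.d.

For $n>3$, append the same $n-3$ points to each triangle, and move them far from the origin and from each other. By items 1 and 3 of Proposition 1, the Gram matrix converges to $\Gamma$. This completes item 1.

**Exponential factor.** Let $w$ satisfy $w^\top\Gamma w<0$. Since $\mathbf 1^\top\Gamma\mathbf 1>0$, the form $\Gamma$ has signature $(1,1)$ on the span of $\mathbf 1$ and $w$. For small $\epsilon>0$, the vectors $u=\mathbf 1+\epsilon w$ and $v=\mathbf 1-\epsilon w$ are positive and form a basis of this plane. Their Gram determinant for $\Gamma$ is negative, that is,

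$$c:=\frac{u^\top\Gamma v}{\sqrt{(u^\top\Gamma u)(v^\top\Gamma v)}}>1.$$

Let $r=\lfloor n/3\rfloor$. Place one of the three triangles at each of $r$ distant locations, and add $n-3r$ fixed distant points. This gives $3^r$ sets, whose Gram matrix $G$ for $k_B$ tends to $\Gamma^{\otimes r}$ as the distances grow. Let $G'$ be their Gram matrix for $k$, and set $U=u^{\otimes r}$ and $V=v^{\otimes r}$. These vectors are positive and $G'$ is p.s.d., so

$$U^\top GV\le U^\top G'V\le\sqrt{(U^\top G'U)(V^\top G'V)}\le C\sqrt{(U^\top GU)(V^\top GV)}.$$

In the limit, $C\ge c^r$. This proves item 3.

**Arbitrarily small domains.** It remains to prove item 2 for $n\ge3$. The domain contains a segment, which we identify with $[0,\delta)$. Let $X_s=(s,0,\dots,0)$. By scaling,

$$k_B(X_s,X_t)=e^{-s^2/2}e^{-t^2/2}f(st),$$

where $f(u)$ is the Bethe permanent of the matrix with $e^u$ in position $(1,1)$ and $1$ elsewhere.

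Let $m=n-1\ge2$. For $p\in(0,1/m)$, define $P\in\Omega_n$ by $P_{11}=1-mp$, $P_{1j}=P_{i1}=p$ and $P_{ij}=(1-p)/m$ for $i,j\ge2$. The condition in item 4 of Proposition 1 reduces to

$$e^u=\frac{P_{11}(1-P_{11})\,P_{22}(1-P_{22})}{P_{12}^2(1-P_{12})^2}=\frac{1-mp}{1-p}\cdot\frac{m-1+p}{mp}=:R(p).\tag{12}$$

On $(0,1/m)$, both factors of $R$ are positive with negative derivative, and $R$ decreases from $+\infty$ to $0$. So (12) has a real-analytic solution $p(u)$ on all of $\mathbb R$, and $f$ is positive and real-analytic on $\mathbb R$. The envelope theorem gives

$$f'(u)/f(u)=P_{11}=1-mp(u).\tag{13}$$

Suppose that $k_B$ is p.d. Then so is $(s,t)\mapsto f(st)$ on $[0,\delta)$. Apply an $r$-th order finite difference at $0$ in both variables, and let the step tend to zero. This shows that $\partial_s^r\partial_t^rf(st)|_{s=t=0}=r!\,f^{(r)}(0)$ is non-negative for every $r$.

By Pringsheim's theorem, a power series with non-negative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. Since $f$ is analytic on $[0,\infty)$, it must extend to an entire function. By (13), $p$ extends to a non-constant meromorphic function on $\mathbb C$, and $R(p(u))=e^u$ holds throughout $\mathbb C$.

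The exponential has no zeros or poles. So $p$ omits the zeros and poles of $R$, namely $1/m$, $1-m$, $0$ and $1$, which are distinct because $m\ge2$. This contradicts Picard's theorem, by which a non-constant meromorphic function on $\mathbb C$ omits at most two values.

Hence some Gram matrix of the sets $X_s$ has a negative eigenvalue. By continuity, this persists when the repeated points are perturbed to be distinct. ∎

### A.7 Proof of Proposition 3 (only the permanent is p.d.)

Use the linear kernel on the non-zero vectors of the non-negative orthant of $\mathbb R^{n+2}$, with basis $e_0,\dots,e_{n+1}$. Let

$$X_1=(e_0,e_2,\dots,e_n),\qquad X_2=(e_1,e_2,\dots,e_n),\qquad X_3=(e_0+e_1,e_2,\dots,e_n).$$

By scaling, their Gram matrix is

$$f(I)\begin{pmatrix}1&0&1\\0&1&1\\1&1&2\end{pmatrix}.$$

For any fourth set $Y$, the quadratic form of the $4\times4$ Gram matrix thus vanishes at $(1,1,-1,0)$. This matrix is p.s.d., so the vector lies in its null space, and

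$$f(K^{X_3Y})=f(K^{X_1Y})+f(K^{X_2Y}).$$

The coordinates $0,\dots,n$ of the points of $Y$ can be arbitrary non-negative numbers, since the last coordinate can keep these points non-zero. Hence $f$ is additive in its first row, and by invariance in every row. With scaling, this gives

$$f(A)=\sum_{\pi:[n]\to[n]}f(E_\pi)\prod_iA_{i\pi(i)},$$

where $E_\pi$ has ones in the positions $(i,\pi(i))$ and zeros elsewhere. If $\pi$ is not a bijection, then $E_\pi$ has a zero column and $f(E_\pi)=0$. Otherwise, $f(E_\pi)=f(I)$. ∎
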